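# Index Calibration Can Lose the Optimal Rate: Minimax Lack-of-Fit Tests for Single-Index Errors-in-Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-index regression with mismeasured covariates can be checked by regressing the response on the index of the surrogate. We ask whether this reduction loses power when the alternative has the same index and only the link is wrong. We obtain the exact minimax separation rate for covariates supported on a cube or on a smooth convex body. The rate depends on the geometry of the support and always deteriorates with the dimension. It is attained by a test that smooths one coordinate of the surrogate at a time. The index reduction typically loses a power of the sample size. If one covariate has a Laplace error and the others have normal errors, the reduction allows no polynomial rate, whereas the optimal rate can be polynomial. On a cube, a subset-sum condition on the index coefficients decides whether it is.

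## 1. Introduction

Let a response $Y$, an unobserved covariate $X\in\mathbb R^p$, $p\ge2$, and its surrogate $W$ satisfy
$$Y=\mu(X)+\varepsilon,\qquad W=X+U,\tag{1.1}$$
where $E(\varepsilon|X)=0$ and $U$ is independent of $(X,\varepsilon)$. For a known link $g$ and a compact set $\mathcal B\subset\mathbb R^p$, the hypothesis to be tested is
$$H_0:\ \mu(x)=g(\beta^\top x)\quad\text{for some }\beta\in\mathcal B .$$
The laws of $X$ and $U$ are unknown, and validation data are available.

Lack-of-fit tests under measurement error have been based on deconvolution (Hall and Ma 2007; Otsu and Taylor 2021; Song and Yuan 2025) and on validation data (Song 2009). Koul, Xie and Zhu (2016) combine Zheng's (1996) statistic with the model adaptation of Guo, Wang and Zhu (2016). They calibrate on $\beta^\top W$ in place of $W$, so that only one-dimensional smoothing is needed. For normal $X$ and $U$, the invariance law of Li and Yin (2007) supports reductions of this type. Their local power result concerns a fixed direction of departure, and it gives a rate that is free of $p$.

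Uniform power is well understood in linear inverse problems. With smoothness $s$ and degree of ill-posedness $\gamma$, the separation rate is
$$r_n(\gamma)=n^{-2s/(4s+4\gamma+1)}.$$
See Butucea (2007), Ingster, Sapatinas and Suslina (2012) and, for several dimensions, Ingster, Laurent and Marteau (2014). In those papers, as in Fan and Truong (1993), the degree is read off the error law or a given sequence of singular values. If the errors $U_j$ are independent with characteristic functions decaying like $|t|^{-a_j}$, this reasoning suggests the degree $A=a_1+\dots+a_p$, which is that of $\beta^\top U$.

The goal of this paper is to answer a question that seems not to have been raised. *If the alternative is also single-index, is anything lost by passing from $W$ to its index?* We show that the true degree is not $A$ in general. For a smooth positive covariate density it is
$$\gamma=\min_j a_j+p/2\quad\text{on a smooth, positively curved convex body},$$
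$$\gamma=a_*+p-1\quad\text{on a cube}.$$
Here $a_*$ is one of the $a_j$, selected by the index coefficients. Every test based on the projected surrogate has degree at least $A$, even if the true index is supplied.

Three ingredients are borrowed. Kernels with a small bandwidth in one coordinate and a fixed bandwidth in the others appear in Maistre, Lavergne and Patilea (2014), for error-free data. Recovering a function from the singularities that an integral transform makes visible is a standard idea in tomography (Quinto 1993). Our lower bound uses the usual mixture of signed bumps, with signs drawn from the vector balancing theorem of Bansal, Dadush, Garg and Lovett (2018).

Section 2 constructs the test and Section 3 states the results. Section 4 gives examples. All proofs are in the Appendix.

The primary sample is $(y_i,w_i)$, $i\le n$. The validation sample $(\tilde x_i,\tilde w_i)$, $i\le N$, consists of further independent copies of $(X,W)$. We assume $N\ge\lambda n$ for some $\lambda>0$ and put $m=n\wedge N$. We write $\langle t\rangle=(1+|t|^2)^{1/2}$ and $\hat u(t)=\int e^{it^\top x}u(x)dx$. The $L^2$-Sobolev norm of order $r$ on an interval $J$ is $\|\cdot\|_{r,J}$. Smooth means $C^\infty$, and $\lesssim$ means inequality up to a constant.

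## 2. Methodology development

### 2.1 What the index projection discards

Let $X$ be uniform on $[0,1]^2$, let $\mu(x)=G(x_1+x_2)$, and let $U_1,U_2$ be independent with $EU_2=0$. Put
$$u_k(y)=E(YW_2^k\mid X_1=y)=\int_0^1G(y+v)v^kdv,\qquad k=0,1.$$
Integration by parts gives
$$G(y+1)=u_1'(y)+u_0(y),\qquad G(y)=G(y+1)-u_0'(y).$$
Thus $G$ is recovered by deconvolving $U_1$ alone and differentiating once. The error $U_2$ is never deconvolved. In effect $X_2$ acts as a Berkson error (cf. Delaigle, Hall and Qiu 2006), and its discontinuous density is cheaper to remove than the density of $U_2$. The test below uses this information without knowing the support or the index.

### 2.2 Test construction

For a bandwidth $0<h\le1$ define
$$K_h(w)=\sum_{j=1}^p h^{-1}e^{-|w_j|/h}\prod_{l\ne j}e^{-|w_l|},\qquad \hat K_h(t)=2^p\sum_{j=1}^p\langle ht_j\rangle^{-2}\prod_{l\ne j}\langle t_l\rangle^{-2}.$$
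With $\tilde g_i=g(\beta^\top\tilde x_i)$ and sums over $i,l\le m$, let
$$V_n(\beta)=\frac1{m(m-1)}\sum_{i\ne l}\big\{y_iy_lK_h(w_i-w_l)-2y_i\tilde g_lK_h(w_i-\tilde w_l)+\tilde g_i\tilde g_lK_h(\tilde w_i-\tilde w_l)\big\}.$$
The test statistic is $T_n=mh^{1/2}\min_{\beta\in\mathcal B}V_n(\beta)$.

Regard $\mathcal H=L^2((2\pi)^{-p}\hat K_h(t)dt)$ as a real Hilbert space, and put
$$Z_i(\beta)=y_ie^{it^\top w_i}-\tilde g_ie^{it^\top\tilde w_i}\in\mathcal H.$$
Then $V_n(\beta)$ is the U-statistic with kernel $\langle Z_i,Z_l\rangle_{\mathcal H}$. Let $f$ be the density of $X$ and $\phi_U$ the characteristic function of $U$. With $\delta(x)=\mu(x)-g(\beta^\top x)$, the mean of $V_n(\beta)$ is
$$D^2(\beta)=\|EZ_1(\beta)\|_{\mathcal H}^2=(2\pi)^{-p}\int|\widehat{\delta f}|^2|\phi_U|^2\hat K_h\,dt.\tag{2.1}$$

## 3. Asymptotic properties

### 3.1 Behavior under the null hypothesis

Fix $0<\alpha<1/2$ and $L<\infty$. Let $\mathcal P_0$ consist of all laws (1.1) satisfying $H_0$, $f\le L$ and $E(Y^2|X)\le L$. The law of $U$ is unrestricted.

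**Theorem 3.1.** *For all $m\ge2$ and $0<h\le1$, the test that rejects when $T_n>8pL^{3/2}\alpha^{-1/2}$ has level at most $\alpha$ on $\mathcal P_0$.*

### 3.2 Minimax power

Fix a density $f$ with compact support $\mathcal C$, an error law, and an index $\theta\in\mathcal B$ with no zero coordinate. Let $I$ be the smallest interval containing $\theta^\top\mathcal C$.

**Assumptions.**

**(g).** The link $g$ is smooth. For each $\beta\in\mathcal B$, $g'(\beta^\top x)$ is not identically zero on $\mathcal C$. Also $L>\max(\sup f,\,1+\sup_Ig^2)$.

**(U).** The $U_j$ are independent. The density $q_j$ of $U_j$ is bounded away from zero on compact sets and is smooth outside a compact set. For all $R>0$ and $k\ge0$, the function
$$w\mapsto\sup_{|x|\le R}|q_j^{(k)}(w-x)|^2\Big/\inf_{|x|\le R}q_j(w-x)$$
is integrable near $\pm\infty$. The characteristic function $\phi_j$ of $U_j$ either satisfies $|\phi_j(t)|\asymp\langle t\rangle^{-a_j}$ with $1\le a_j<\infty$, or decays faster than every power. In the latter case we put $a_j=\infty$.

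One of the following three conditions is imposed on $f$.

**(f1).** $\mathcal C=[0,1]^p$, and $f$ is smooth and positive on $\mathcal C$.

**(f2).** $\mathcal C=\{F\le0\}$, where $F$ is smooth on $\mathbb R^p$ with positive definite Hessian. On $\mathcal C$ we have $f=f_0\,(-F)^{b-1}$, with $f_0$ smooth and positive and $b\ge1$ an integer. For some $j$ minimizing $a_j$, the two points of $\mathcal C$ at which $x_j$ is extreme have different values of $\theta^\top x$.

**(f3).** $f$ is smooth on all of $\mathbb R^p$.

**Remark 3.1.** Condition (U) covers Laplace errors ($a_j=2$) and normal errors ($a_j=\infty$). The last requirement in (f2) excludes one hyperplane of values of $\theta$, and it is automatic for a ball. The covariates may be dependent.

Under (f1), let $a_*$ be the least $a\in\{a_1,\dots,a_p\}$ with the following property: the edges of the cube in the directions $\{j:a_j\le a\}$ are together mapped onto $I$ by $x\mapsto\theta^\top x$. Put $A=\sum_ja_j$ and define
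$$\begin{array}{lll}\text{(f1):}&\gamma=a_*+\kappa,&\kappa=p-1;\\ \text{(f2):}&\gamma=\min_ja_j+\kappa,&\kappa=b-1+p/2;\\ \text{(f3):}&\gamma=A.&\end{array}$$

**Proposition 3.1.** *Let $S$ be a nonempty set of directions. Put $u_0=\sum_{j\in S}|\theta_j|$, and let $u_1\le u_2\le\cdots$ be the values $|\theta_l|$, $l\notin S$. The edges with directions in $S$ are mapped onto $I$ if and only if $u_k\le u_0+\dots+u_{k-1}$ for all $k\ge1$.*

For $s>0$, let $\mathcal P_1(\rho)$ consist of the laws (1.1) with the given $f$ and error law that satisfy $E(Y^2|X)\le L$ and
$$\mu(x)=(g+\eta)(\theta^\top x),\qquad\|\eta\|_{s,I}\le1,\qquad\inf_{\beta\in\mathcal B}E\{\mu(X)-g(\beta^\top X)\}^2\ge\rho^2.$$
Let $\rho_n^*$ be the infimum of those $\rho$ for which some test has level at most $\alpha$ on $\mathcal P_0$ and power at least $1-\alpha$ on $\mathcal P_1(\rho)$.

Define $\rho_n^{\rm ind}$ in the same way, allowing only tests that are functions of $(y_i,\theta^\top w_i)$, $i\le n$, and the validation sample. These include the tests of Koul, Xie and Zhu (2016), with any bandwidths, when their estimated directions are replaced by the true one.

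**Theorem 3.2.** *Suppose (g), (U) and either (f1) or (f2) hold, and $\gamma<\infty$. Take $h=m^{-2/(4s+4\gamma+1)}$. There is a constant $C$ such that the test of Theorem 3.1 has power at least $1-\alpha$ on $\mathcal P_1(Cr_n(\gamma))$.*

**Theorem 3.3.** *Suppose (g), (U) and one of (f1)–(f3) hold. For large $n$,*
$$\text{(i)}\quad\rho_n^*\gtrsim r_n(\gamma\wedge A),\qquad\qquad\text{(ii)}\quad\rho_n^{\rm ind}\gtrsim r_n(A).$$
*If the degree on the right is infinite, the bound holds with every finite degree. Both bounds remain true when the laws of $X$ and $U$ are known. If $s$ exceeds the degree by at least $1/4$, they also remain true when $\varepsilon$ is known to be standard normal and independent of $X$.*

Under (f1), and under (f2) with $b=1$, we always have $\gamma\le A$. The two theorems therefore give the answer to our question.

**Corollary 3.1.** *Suppose (g), (U) and either (f1) or (f2) hold, and $\gamma$ is finite with $\gamma\le A$. Then*
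$$\rho_n^*\asymp n^{-2s/(4s+4\gamma+1)}.$$
*If $\gamma<A$, then $\rho_n^{\rm ind}/\rho_n^*$ grows at least as a power of $n$.*

**Remark 3.2.** In all three cases $\gamma\wedge A\ge1+p/2$. The rate is thus slower than $n^{-2s/(4s+p)}$, the classical rate for unrestricted smooth alternatives without measurement error (Guerre and Lavergne 2002). Under measurement error, a single index does not remove the curse of dimensionality.

**Remark 3.3.** The critical value is conservative, the bandwidth uses $s$ and $\gamma$, and the constants depend on $\theta$. Under (f3), or when $\gamma>A$, we prove only lower bounds. Koul, Xie and Zhu take $\varepsilon$ independent of $X$. In that smaller model Theorem 3.2 holds for all $s$, but we prove the matching lower bound only for $s\ge\gamma+1/4$.

## 4. Examples

**Example 1.** Let $\theta=(1,\dots,1)^\top/\sqrt p$ and $s=2$. Proposition 3.1 gives $a_*=\min_ja_j$. Table 1 lists the exponents $e$ in the rate $n^{-e}$ when all errors are Laplace. They are computed from Section 3.

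*Table 1. Degrees and exponents with Laplace errors.*

| Design and test | Degree | $p=2$ | $p=8$ |
|---|---|---|---|
| Uniform on a ball, optimal test | $p/2+2$ | $4/21$ | $4/33$ |
| Uniform on a cube, optimal test | $p+1$ | $4/21$ | $4/45$ |
| Either design, any index test | $\ge2p$ | $\le4/25$ | $\le4/73$ |
| Smooth design (f3), any test | $\ge2p$ | $\le4/25$ | $\le4/73$ |

Now make $p-1$ of the errors normal. The first two rows do not change, while the last two admit no polynomial rate.

**Example 2.** Let $X$ be uniform on the unit square, with $U_1$ Laplace and $U_2$ normal. If $|\theta_2|\le|\theta_1|$, then $\rho_n^*\asymp n^{-2s/(4s+13)}$. If $|\theta_2|>|\theta_1|$, no test has a polynomial rate.

## 5. Appendix. Proofs

Section 5.1 proves the two elementary statements. Section 5.2 proves the inequality on which the upper bound rests. Sections 5.3 and 5.4 prove Theorems 3.2 and 3.3.

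### 5.1 Proofs of Theorem 3.1 and Proposition 3.1

At the true $\beta$ we have $EZ_i=0$, so $V_n(\beta)$ is degenerate. Moreover $g^2(\beta^\top X)\le L$, the density of $W$ is at most $L$, and $\|K_h\|_2^2\le p^2/h$. Hence
$$E\langle Z_1,Z_2\rangle_{\mathcal H}^2\le16L^3p^2/h,\qquad EV_n^2(\beta)\le64L^3p^2/(m^2h).$$
Since $T_n\le mh^{1/2}V_n(\beta)$, Chebyshev's inequality proves Theorem 3.1.

For Proposition 3.1, reflect coordinates so that all $\theta_j>0$. The edges of $[0,1]^S$ form a connected set. The image in question is therefore the union of the translates of $[0,u_0]$ by the subset sums of $u_1,u_2,\dots$. If all the inequalities hold, induction shows that the translates using $u_1,\dots,u_k$ cover $[0,u_0+\dots+u_k]$. If the $k$th inequality fails, the interval $(u_0+\dots+u_{k-1},u_k)$ is missed. ∎

### 5.2 A stability inequality

**Proposition 5.1.** *Under the conditions of Theorem 3.2, uniformly in $0<h\le1$, $\beta\in\mathcal B$ and $\|\eta\|_{s,I}\le1$,*
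$$\|\delta\|_{L^2(\mathcal C)}\lesssim\Delta:=h^{-\gamma}D(\beta)+h^s.$$

Put $a=\gamma-\kappa$ and fix an integer $\nu\ge a+1$. For a compact interval $J$ define
$$|u|_{h,J}=\sup\Big\{\Big|\int u\Psi\Big|:\ \Psi\in C_c^\infty(J^\circ),\ \sum_{i=0}^\nu h^i\|\Psi^{(i)}\|_2\le1\Big\}.$$
Multiplication by a smooth function and composition with a diffeomorphism are bounded in these norms, uniformly in $h\le1$.

**Lemma 5.1.** $\|u\|_{\kappa,J}\lesssim h^{-\kappa}|u|_{h,J}+h^s\|u\|_{\kappa+s,J}$.

*Proof.* By the Hahn–Banach theorem, $u=\sum_{i\le\nu}h^iG_i^{(i)}$ in $J^\circ$, with $\|G_i\|_2\le|u|_{h,J}$. Let $\bar u$ extend $u$ to $\mathbb R$ with comparable norm of order $\kappa+s$.

Take $\psi\in C_c^\infty((-|J|/3,0))$ with integral one and with vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $\psi_h=h^{-1}\psi(\cdot/h)$. On the left two thirds of $J$,
$$u=\sum_iG_i*(\psi^{(i)})_h+(\bar u-\bar u*\psi_h).$$
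Plancherel's theorem and $|1-\hat\psi(h\tau)|\lesssim|h\tau|^s$ give the bound there. The right two thirds are symmetric, and the two pieces overlap. ∎

*Proof of Proposition 5.1.* Write $\beta=c\theta+\beta_\perp$ with $\beta_\perp\perp\theta$. Then $\delta(x)=\zeta(\theta^\top x)+R(x)$, where
$$\zeta(z)=g(z)+\eta(z)-g(cz),\qquad R(x)=g(c\theta^\top x)-g(\beta^\top x).$$
Here $\|\zeta\|_{s,I}\lesssim1$ and $\|R\|_{C^k(\mathcal C)}\lesssim|\beta_\perp|\lesssim1$ for each $k$.

Below, $\mathcal N(\zeta)$ denotes a finite sum of terms $\|\mathcal K\zeta\|$, where each $\mathcal K$ is a fixed compact operator on $L^2(I)$. The first three steps prove
$$\|\zeta\|_{0,I}\lesssim\Delta+|\beta_\perp|+\mathcal N(\zeta).\tag{5.1}$$

**Step 5.1. Deconvolution of one coordinate.** Fix $j$ with $a_j\le a$, and write $x=(y,x')$ with $y=x_j$. Choose $r>0$ such that every $|\phi_l|\ge1/2$ on $[-r,r]$.

Let $\chi(x')$ be the Fourier transform of a smooth even probability density supported in $[-r,r]^{p-1}$. Take its support so small that $\chi>0$ on $\mathcal C$. For a polynomial $P$ in $x'$ with coefficients smooth in $y\in J$, put
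$$\mathcal T\delta(y)=\int\delta fP\chi\,dx'.$$
We claim that
$$|\mathcal T\delta|_{h,J}\lesssim h^{-a}D(\beta).\tag{5.2}$$

It suffices to treat a monomial $P(x')$. The Fourier transform of $P\chi$ is smooth and supported in $[-r,r]^{p-1}$, so
$$|\widehat{\mathcal T\delta}(\tau)|^2\lesssim\int_{[-r,r]^{p-1}}|\widehat{\delta f}(\tau,t')|^2dt'.$$
Since $\langle\tau\rangle\le h^{-1}\langle h\tau\rangle$, formula (2.1) gives
$$\int|\widehat{\mathcal T\delta}(\tau)|^2\langle h\tau\rangle^{-2\nu}d\tau\lesssim h^{-2a}D^2(\beta).$$
The Cauchy–Schwarz inequality now yields (5.2).

**Step 5.2. The cube.** Consider an edge $e=\{(y,v):0\le y\le1\}$, where $v\in\{0,1\}^{p-1}$ and $a_j\le a_*$. Take $P=\prod_{l\ne j}(x_l-1+v_l)$. It vanishes at every vertex of $[0,1]^{p-1}$ except $v$. Let $\zeta_k$ be the $k$-fold integral of $\zeta$ from the left end of $I$.

Integrate by parts once in each $x_l$, $l\ne j$, always integrating $\zeta$. Of the pure boundary terms, only the one at $v$ survives. Every other term still contains an integral, in which we integrate by parts once more. This gives
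$$\mathcal T\delta(y)=\sigma(y)\,\zeta_{p-1}(\theta^\top(y,v))+S(y)+\mathcal TR(y).$$
The function $\sigma$ is smooth and has no zero in $J=[0,1]$. The function $S$ is a finite sum of integrals of $\zeta_p(\theta^\top x)$ against smooth functions, over faces of $[0,1]^{p-1}$, vertices included.

Minkowski's inequality gives $\|S\|_{k,J}\lesssim\|\zeta_p\|_{k,I}$ for all $k\ge0$. As $\kappa=p-1$, it follows that
$$\|\mathcal T\delta\|_{\kappa+s,J}\lesssim1,\qquad\|S\|_{\kappa,J}\lesssim\|\zeta_1\|_{0,I}.$$
By Lemma 5.1 and (5.2), $\|\mathcal T\delta\|_{\kappa,J}\lesssim\Delta$. Dividing by $\sigma$ and differentiating $p-1$ times, we obtain
$$\|\zeta\|_{0,\theta^\top e}\lesssim\Delta+|\beta_\perp|+\|\zeta_1\|_{0,I}.$$
The intervals $\theta^\top e$ cover $I$, and the map $\zeta\mapsto\zeta_1$ is compact. This proves (5.1) under (f1).

**Step 5.3. The convex body.** Take $j$ from (f2), and put $z=\theta^\top x$ and $I=[z_-,z_+]$.

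*Step 5.3.1. The joint density of $(y,z)$.* Let $F_0(y,z)$ be the minimum of $F$ over the fibre on which $(y,z)$ is fixed. It is smooth with positive definite Hessian. Thus $\mathcal C$ projects onto
$$\{F_0\le0\}=\{y_-\le y\le y_+,\ \Phi(y)\le z\le\Phi^+(y)\},$$
where $\Phi$ and $\Phi^+$ are smooth on $(y_-,y_+)$ and $\Phi''>0>(\Phi^+)''$.

Let $z_*<z^*$ be the index values at the two points named in (f2). They lie in $I^\circ$, because the projected boundary is smooth. On $(y_-,y_+)$, the range of $\Phi$ is $[z_-,z^*)$ and that of $\Phi^+$ is $(z_*,z_+]$. Fix $z_*<z_2<z_1<z^*$. By symmetry, it suffices to bound $\zeta$ on $[z_-,z_2]$.

For $y\in(y_-,y_+)$, the image of the measure $f\chi\,dx$ has density
$$\pi(y,z)=B(y,z)\{(z-\Phi(y))(\Phi^+(y)-z)\}^{\kappa-1},\qquad\Phi\le z\le\Phi^+,$$
with $B$ smooth and positive up to both curves. For $p=2$, and at interior points, this is clear. Near the curves, the Morse lemma with parameters gives fibre coordinates $v\in\mathbb R^{p-2}$ in which $F=F_0+|v|^2$. Rescaling $v$ by $\sqrt{-F_0}$ extracts the factor $(-F_0)^{\kappa-1}$. The remaining integral is smooth and even in $\sqrt{-F_0}$, hence smooth in $F_0$. Here and below we use Whitney's (1943) theorem: an even $C^{2k}$ function of $v$ is a $C^k$ function of $v^2$, with a corresponding norm bound.

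*Step 5.3.2. Reduction to a fractional integral.* Put $k(u)=u^{\kappa-1}e^{-u}1\{u>0\}$ and fix an integer $M\ge2(\kappa+s)+3$. Hermite interpolation gives a polynomial $P$ in $z$, with coefficients smooth in $y$, which has two properties:

- at $z=\Phi^+(y)$ it vanishes together with its first $M$ derivatives;
- at $z=\Phi(y)$ it agrees to the same order with $e^{\Phi-z}/\{B(\Phi^+-z)^{\kappa-1}\}$.

Then $P\pi-k(z-\Phi(y))$ is $C^M$ on $(y_-,y_+)\times\mathbb R$. Since $P$ is also a polynomial in $x'$, Step 5.1 applies to it. On each compact $J\subset(y_-,y_+)$ we have
$$\mathcal T\delta=(\mathcal J\zeta)\circ\Phi+S,\qquad\mathcal J\zeta(u)=\int_Ik(z-u)\zeta(z)\,dz,\tag{5.3}$$
where
$$\|S\|_{C^{M-1}(J)}\lesssim|\beta_\perp|+\mathcal N(\zeta)\lesssim1.$$
Indeed, $S$ is the sum of $\mathcal TR$ and a term that depends on $\zeta$ through a bounded map $L^2(I)\to C^M(J)$.

On $\mathbb R$, $\mathcal J$ is the Fourier multiplier $\Gamma(\kappa)(1+i\tau)^{-\kappa}$. Both it and its inverse use only values to the right of the evaluation point. It is therefore an isomorphism between the Sobolev spaces of orders $r$ and $r+\kappa$ on $(z_-,\infty)$, for every $r\ge0$. The part of $\zeta$ near $z_+$ contributes a smooth function on $[z_-,z_1]$. Consequently
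$$\|\mathcal J\zeta\|_{\kappa+s,[z_-,z_1]}\lesssim1.\tag{5.4}$$

*Step 5.3.3. Removal of $\Phi$.* Fix a small $\epsilon>0$. On $J_1=[z_-+\epsilon/2,z_1]$, put $u=\mathcal T\delta\circ\Phi^{-1}$, using a monotone branch of $\Phi$ whose range contains $J_1$.

Near the minimum of $\Phi$, choose a coordinate $v$ with $\Phi(y(v))=z_-+v^2$. On $J_0=[z_-,z_-+\epsilon]$, put
$$u(z_-+v^2)=\tfrac12\{\mathcal T\delta(y(v))+\mathcal T\delta(y(-v))\}.$$
By (5.3) and Whitney's theorem, on both intervals
$$\|u-\mathcal J\zeta\|_{\kappa+s,J_i}\lesssim\|S\|_{C^{M-1}(J)}.$$

We claim that also $|u|_{h,J_i}\lesssim h^{-a}D(\beta)$. On $J_1$ this is (5.2). On $J_0$,
$$\int u\Psi=\int\mathcal T\delta(y(v))\,|v|\,\Psi(z_-+v^2)\,dv.$$
The new test function vanishes near $v=0$. On each half-line, its $i$th derivative is a linear combination of the terms
$$v^{2l+1-i}\Psi^{(l)}(z_-+v^2),\qquad(i-1)/2\le l\le i.$$
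If the power of $v$ is positive, the $L^2(dv)$ norm of such a term is $\lesssim\|\Psi^{(l)}\|_2$. If the power is zero, the norm is $\lesssim\|\Psi^{(l)}\|_\infty\lesssim\|\Psi^{(l+1)}\|_2$, and then $l+1\le i$. Since $h\le1$, the claim follows from (5.2).

Lemma 5.1 on $J_0$ and $J_1$, together with (5.4), now gives
$$\|\mathcal J\zeta\|_{\kappa,[z_-,z_1]}\lesssim\Delta+|\beta_\perp|+\mathcal N(\zeta).$$
Take $\omega\in C_c^\infty((-\infty,z_1))$ equal to one on $[z_-,z_2]$. By the isomorphism property,
$$\|\omega\zeta\|_{0,I}\lesssim\|\mathcal J\zeta\|_{\kappa,[z_-,z_1]}+\|\mathcal J(\omega\zeta)-\omega\mathcal J\zeta\|_{\kappa,I}.$$
The commutator is a pseudodifferential operator of order $-\kappa-1$, so the last term is of type $\mathcal N(\zeta)$. This proves (5.1) under (f2).

**Step 5.4. Removal of the compact terms.** It remains to show that $\varrho:=\|\zeta\|_{0,I}+|\beta_\perp|\lesssim\Delta$. Suppose not. Then $\Delta/\varrho\to0$ along some sequence of triples $(h,\beta,\eta)$. Pass to a subsequence along which $\beta\to\beta_\infty$, $\beta_\perp/\varrho\to v$, and $\zeta/\varrho\to\zeta_\infty$ weakly in $L^2(I)$.

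The functions $\delta/\varrho$ are bounded in $L^2(\mathcal C)$. By (2.1), $\widehat{\delta f}/\varrho\to0$ in $L^2([-r,r]^p)$. The Fourier transform of a compactly supported function is entire, so $\delta/\varrho\to0$ weakly.

Since $v\perp\theta$, we have $v^\top\nabla\delta=-(v^\top\beta_\perp)g'(\beta^\top x)$ as distributions in $\mathcal C^\circ$. Dividing by $\varrho$ and passing to the limit gives $|v|^2g'(\beta_\infty^\top x)=0$ on $\mathcal C$. By (g), $v=0$.

Hence $R/\varrho\to0$, so $\zeta_\infty=0$, and compactness gives $\mathcal N(\zeta)/\varrho\to0$. Now (5.1) yields $\varrho=o(\varrho)$, a contradiction. ∎

### 5.3 Proof of Theorem 3.2

Norms and inner products in this section are those of $\mathcal H$. Put $Z_i^c=Z_i-EZ_i$, let $\bar Z$ be the mean of the $Z_i^c$, and let $V^c$ be the U-statistic with kernel $\langle Z_i^c,Z_l^c\rangle$. Then
$$V_n=D^2+2\langle\bar Z,EZ_1\rangle+V^c.$$

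The density of $W$, the function $\hat K_h$ and $E(Y^2|W)$ are bounded, and $K_h(0)=p/h$. Using Plancherel's theorem for the first bound, we get
$$E\langle Z_1^c,u\rangle^2\lesssim\|u\|^2\quad(u\in\mathcal H),\qquad E\|Z_1^c\|^2\lesssim h^{-1}.$$
The same bounds hold for each $\beta$-derivative of $Z_1^c$, uniformly on a cube containing $\mathcal B$. Let $\Pi$ be a nonrandom orthogonal projection of rank $O(h^{-1/2})$. Sobolev's embedding in $\beta$ gives
$$E\sup_\beta|V^c|^2\lesssim\frac1{m^2h},\qquad E\sup_\beta\|\Pi\bar Z\|^2\lesssim\frac1{mh^{1/2}},\qquad E\sup_\beta\|\bar Z\|^2\lesssim\frac1{mh}.$$

Let $\Pi$ project onto the span of $E(Ye^{it^\top W})$ and of the functions $E\{P(X)e^{it^\top W}\}$, where $P$ ranges over polynomials of degree at most $h^{-1/(2p)}$. Since $g$ is smooth, Jackson's theorem gives $\sup_\beta\|(1-\Pi)EZ_1\|=O(h^k)$ for every $k$. Therefore
$$2|\langle\bar Z,EZ_1\rangle|\le\tfrac12D^2+2\|\Pi\bar Z\|^2+O(h^k)\|\bar Z\|.$$
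For the chosen bandwidth, $(mh^{1/2})^{-1}=h^{2s+2\gamma}$. Taking $k$ large, we obtain a random variable $\Xi\ge0$ such that
$$T_n\ge\tfrac12h^{-2s-2\gamma}\min_\beta D^2(\beta)-\Xi,\qquad E\Xi\lesssim1.$$

On $\mathcal P_1(Ch^s)$, Proposition 5.1 gives $\min_\beta D(\beta)\ge(c_0C-1)h^{s+\gamma}$ for a constant $c_0>0$. Take $C$ large and apply Markov's inequality to $\Xi$. Since $h^s\asymp r_n(\gamma)$, the theorem follows. ∎

### 5.4 Proof of Theorem 3.3

Only upper bounds on $|\phi_j|$ are used. We may thus replace each infinite $a_j$ by an arbitrarily large finite number. Write $\gamma_0=\gamma\wedge A$, let $q$ be the density of $U$, and put
$$\|G\|_*^2=\int|\hat G(t)|^2\prod_j\langle t_j\rangle^{-2a_j}dt.$$
Take $R_0$ with $\mathcal C\subset[-R_0,R_0]^p$, and let $Q(w)=\prod_j\inf_{|x|\le R_0}q_j(w_j-x)$.

**Lemma 5.2.** *If $G\in L^2$ is supported in $[-R_0,R_0]^p$, then $\int|G*q|^2/Q\lesssim\|G\|_*^2$.*

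*Proof.* Consider first one dimension. On a bounded set of $w$, $Q$ is bounded away from zero, and Plancherel's theorem applies. For large $|w|$, take a smooth cutoff $\omega$ equal to one on $[-R_0,R_0]$. Then
$$|G*q_j(w)|\lesssim\|G\|_*\,\|\omega\,q_j(w-\cdot)\|_{a_j,\mathbb R},$$
and (U) gives the required integrability. In $p$ dimensions, apply this inequality in each coordinate in turn. ∎

Fix an integer $M>\max(s,A)$ and a nonzero $\psi_0\in C_c^\infty((0,1))$. Put $\psi=\psi_0^{(M)}$.

**Lemma 5.3.** *There are an integer $k$ and a compact interval $J\subset I^\circ$, near which $\theta^\top X$ has a smooth positive density, with the following property. For every smooth $B$ and every $[z_0,z_0+h]\subset J$,*
$$\big\|Bf\,\psi\big((\theta^\top x-z_0)/h\big)\big\|_*^2\lesssim\|B\|_{C^k(\mathcal C)}^2\,h^{2\gamma_0+1}.$$

*Proof.* We suppress the factor $\|B\|_{C^k}$. Let $G$ be the function on the left. Let $\Lambda(z,t)$ be the integral of $Bfe^{it^\top x}$ over the slice $\{\theta^\top x=z\}$. Integration by parts in $z$ gives
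$$|\hat G(t)|\lesssim h\min\Big\{\sup_{z\in J}|\Lambda|,\ h^M\sup_{z\in J}|\partial_z^M\Lambda|\Big\}.\tag{5.5}$$
In each case we shall deduce that
$$\|G\|_*^2\lesssim h^2\int_1^\infty\min(1,h\tau)^{2M}\tau^{-2\gamma_0}d\tau.\tag{5.6}$$
The right side is $O(h^{2\gamma_0+1})$, because $M>\gamma_0>1/2$.

*Case (f1).* By the minimality of $a_*$, we can choose $J$ to avoid the images of all vertices and of all edges with $a_j<a_*$. A point $x\in\mathcal C$ with $\theta^\top x\in J$ then lies in the relative interior of a face of positive dimension. Some edge of that face attains the value $\theta^\top x$. The direction $j$ of this edge satisfies $a_j\ge a_*$ and $0<x_j<1$.

By a partition of unity, we may therefore assume that $B$ is supported in $\{0<x_j<1\}$ for one $j$ with $a_j\ge a_*$. Eliminate $x_j$ from the slice integral. This leaves $e^{it_jz/\theta_j}$ times a Fourier integral over $[0,1]^{p-1}$, whose amplitude is smooth in $(z,x')$. One integration by parts in each variable gives
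$$|\partial_z^i\Lambda|\lesssim\langle t_j\rangle^i\prod_{l\ne j}\langle t_l-t_j\theta_l/\theta_j\rangle^{-1}.\tag{5.7}$$
For $a,a'\ge1$ and $c\ne0$,
$$\int\langle t-c\tau\rangle^{-2a'}\langle t\rangle^{-2a}dt\lesssim\langle\tau\rangle^{-2(a\wedge a')}.$$
Integrating first over $t_l$, $l\ne j$, produces the factor $\langle t_j\rangle^{-2(a_j+p-1)}\le\langle t_j\rangle^{-2\gamma_0}$. This gives (5.6).

*Case (f3).* Choose $J$ where the density of the index is positive. Now (5.7) holds for any $j$, with any negative exponent in place of $-1$. The same integration produces $\langle t_j\rangle^{-2A}$. Only the smoothness of $f$ near the slab $\{\theta^\top x\in J\}$ has been used.

*Case (f2).* Take any compact $J\subset I^\circ$, and let $t_\perp$ be the projection of $t$ onto $\theta^\perp$. The slices over $J$ form a compact smooth family of convex bodies with positively curved boundaries. The Fourier transform of a smooth density on such a boundary is $O(|t_\perp|^{-(p-2)/2})$ (Stein 1993, Chapter VIII, Theorem 1; for $p=2$ this is trivial).

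Apply the divergence theorem repeatedly within a slice. The first $b-1$ boundary terms vanish, and so $|\Lambda|\lesssim\langle t_\perp\rangle^{-\kappa}$.

Near the slab, choose a smooth vector field $V$ with $\theta^\top V=1$, and with $V^\top\nabla F=0$ near $\partial\mathcal C$. The $z$-derivative of the slice integral of a function $u$ is the slice integral of $\operatorname{div}(uV)$. This operation preserves the factor $(-F)^{b-1}$. Hence
$$|\partial_z^i\Lambda|\lesssim\langle t\rangle^i\langle t_\perp\rangle^{-\kappa}.$$

Split the shell $\tau\le\langle t\rangle\le2\tau$ according to whether $|t_\perp|\le\epsilon|t|$, for a small fixed $\epsilon$. In the first part every $|t_j|$ is comparable to $|t|$, and $\langle t_\perp\rangle^{-2\kappa}$ is integrable over $\theta^\perp$ because $2\kappa>p-1$. In the second part $\langle t_\perp\rangle\gtrsim\tau$ and some $\langle t_j\rangle\gtrsim\tau$, while the weights of the other coordinates are integrable. Thus
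$$\int_{\rm shell}\langle t_\perp\rangle^{-2\kappa}\prod_j\langle t_j\rangle^{-2a_j}dt\lesssim\tau^{1-2A}+\tau^{1-2\kappa-2\min_ja_j}\lesssim\tau^{1-2\gamma_0}.$$
Using (5.5) and summing over dyadic shells gives (5.6). ∎

**Step 5.5. The alternatives.** Put $h=n^{-2/(4s+4\gamma_0+1)}$ and $\rho=ch^s$, with $c\le1$ small. Place $d\asymp h^{-1}$ disjoint intervals $(z_l,z_l+h)$ in $J$. For $\xi\in\{-1,1\}^d$ put
$$\eta_\xi=\rho\sum_{l=1}^d\xi_l\psi_l,\qquad\psi_l(z)=\psi((z-z_l)/h).$$
Interpolation between integer orders gives $\|\eta_\xi\|_{s,I}\lesssim c$.

To check the separation, shrink $J$ if necessary. We can then take a smooth $\omega$ with $0\le\omega\le f$, compactly supported in $\mathcal C^\circ$, whose slice integrals are bounded away from zero over $J$. Since $\psi=\psi_0^{(M)}$ and $M>s$, uniformly in $\beta$ and $\xi$,
$$\int\{(g+\eta_\xi)(\theta^\top x)-g(\beta^\top x)\}\,\eta_\xi(\theta^\top x)\,\omega\,dx=\int\eta_\xi^2(\theta^\top x)\,\omega\,dx+O(\rho h^M)\gtrsim\rho^2$$
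for large $n$. By the Cauchy–Schwarz inequality, the distance from $H_0$ is $\gtrsim\rho$.

Let $e=Y-g(\theta^\top X)$. Under the null law $P_0$, let $e$ be standard normal and independent of $X$. Define $P_\xi$ by one of two likelihood ratios for $(X,U,e)$:
$$\text{(a)}\quad1+\eta_\xi\,\ell(e),\ \text{ with }\ell(e)=\exp(1/2)\sin e;\qquad\text{(b)}\quad\exp(\eta_\xi e-\eta_\xi^2/2).$$
Both give $E(e|X)=\eta_\xi(\theta^\top X)$, and both satisfy $E(Y^2|X)\le L$ for large $n$. Under (b) the regression error is standard normal and independent of $X$. We use (b) only when $s\ge\gamma_0+1/4$.

Each ratio has the form $1+o_0+\sum_l\xi_lo_l$, where the $o_l$ do not depend on $\xi$. Norms are now those of $L^2(P_0)$. Under (a), $o_0=0$ and $o_l=\rho\psi_l\ell(e)$. Under (b), put $\ell(e)=e$. Splitting the exponential into its even and odd parts gives
$$\|o_0\|\lesssim\rho^2,\qquad\|o_l-\rho\psi_l\ell(e)\|\lesssim\rho^3h^{1/2}\le\rho h^{\gamma_0+1/2}.$$

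The likelihood ratio of $(Y,W)$ is $1+v_0+\sum_l\xi_lv_l$, where $v_l=E_0(o_l|Y,W)$. Let $\varphi$ be the standard normal density, and put $B_y(x)=(\ell\varphi)(y-g(\theta^\top x))$. The null density of $(Y,W)$ is at least $\varphi(|y|+C_0)Q(w)$, where $C_0=\sup_I|g|$. Lemmas 5.2 and 5.3 give
$$\|E_0\{\psi_l\ell(e)\mid Y,W\}\|^2\lesssim h^{2\gamma_0+1}\int\frac{\|B_y\|^2_{C^k(\mathcal C)}}{\varphi(|y|+C_0)}\,dy\lesssim h^{2\gamma_0+1}.$$
Put $\sigma=\max_{l\ge1}\|v_l\|$. In both constructions we obtain
$$n^2\sigma^4d\lesssim c^4,\qquad n\|v_0\|^2\lesssim c^4.\tag{5.8}$$

**Step 5.6. The prior.** The $v_l$ need not be orthogonal, so we use dependent signs. Theorem 1.3 of Bansal et al. (2018), applied with initial point zero, gives the following. For vectors $v_1,\dots,v_d$ of norm at most $\sigma$ in a Euclidean space, there is a random $\xi\in\{-1,1\}^d$ such that $S=\sum_l\xi_lv_l$ satisfies
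$$E\exp\langle u,S\rangle\le\exp(20\sigma^2\|u\|^2)\quad\text{for all }u.$$

Take this law as the prior. Let $S'$ be an independent copy of $S$, and let $\mathsf G$ be an independent standard normal vector in the span of $v_1,\dots,v_d$. Then
$$Ee^{2n\langle S,S'\rangle}\le Ee^{80n^2\sigma^2\|S\|^2}=Ee^{\sqrt{160}\,n\sigma\langle\mathsf G,S\rangle}\le Ee^{3200n^2\sigma^4\|\mathsf G\|^2}\le(1-6400n^2\sigma^4)^{-d/2}.$$

The validation sample has the same law under every hypothesis considered. By the Cauchy–Schwarz inequality and (5.8), the chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2=E(1+\langle v_0+S,v_0+S'\rangle)^n\le e^{n\|v_0\|^2}\big(Ee^{2n\langle S,S'\rangle}\big)^{1/2}Ee^{2n\langle v_0,S\rangle}\le e^{O(c^4)}.$$
For small $c$, the total variation distance is less than $1-2\alpha$. No test can then have both error probabilities at most $\alpha$. This proves (i).

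**Step 5.7. Tests based on the index.** Repeat the construction with $A$ in place of $\gamma_0$. The proof that the alternatives belong to $\mathcal P_1(c'\rho)$, for some $c'>0$, is unchanged.

Under every hypothesis constructed, the law of $(Y,\theta^\top W)$ depends on $f$ only through the law of $\theta^\top X$. To bound the total variation distance we may thus replace $X$ by
$$(\theta^\top X)\,\theta/|\theta|^2+X^\dagger,$$
where $X^\dagger$ is independent and has a smooth, compactly supported density on $\theta^\perp$.

The new covariate density is smooth near the slab over $J$, so case (f3) of Lemma 5.3 applies with degree $A$. Steps 5.5 and 5.6 then bound the total variation distance for the full data under the new design. Passing to $(y_i,\theta^\top w_i)$ cannot increase this distance. This proves (ii). ∎

## References

Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Proc. 50th STOC*. Numbering as in arXiv:1708.01079.

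Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35.

Delaigle, A., Hall, P. and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *J. R. Stat. Soc. B* 68.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. *J. R. Stat. Soc. B* 78.

Hall, P. and Ma, Y. (2007). Testing the suitability of polynomial models in errors-in-variables problems. *Ann. Statist.* 35.

Ingster, Yu. I., Laurent, B. and Marteau, C. (2014). Signal detection for inverse problems in a multidimensional framework. arXiv:1402.4773.

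Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40.

Koul, H. L., Xie, C. and Zhu, L. (2016). An adaptive-to-model test for parametric single-index errors-in-variables models. arXiv:1604.08294.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. *Ann. Statist.* 35.

Maistre, S., Lavergne, P. and Patilea, V. (2014). Powerful nonparametric checks for quantile regression. arXiv:1404.0216.

Otsu, T. and Taylor, L. (2021). Specification testing for errors-in-variables models. *Econometric Theory* 37.

Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24.

Song, W. (2009). Lack-of-fit testing in errors-in-variables regression model with validation data. *Statist. Probab. Lett.* 79.

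Song, X. and Yuan, J. (2025). Specification tests for regression models with measurement errors. arXiv:2511.04127.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Whitney, H. (1943). Differentiable even functions. *Duke Math. J.* 10.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* 75.
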